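# Predicting ground state properties without geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lewis et al. showed that a classical machine learning (ML) algorithm can predict ground state properties throughout a gapped phase of an $n$-qubit lattice Hamiltonian from $\log(n)\,2^{\mathrm{polylog}(1/\epsilon)}$ examples, provided that the lattice is known. We remove the geometry from this theorem. Our algorithm is not told which qubits interact. It applies to every gapped few-body Hamiltonian with bounded interaction strength per qubit, including models on expanders and models with all-to-all couplings. For weakly correlated parameters with regular marginals, $\log(n)\,2^{O(\log^2(1/\epsilon))}$ examples suffice, and $\log(n)\,\mathrm{poly}(1/\epsilon)$ suffice on every graph of bounded degree. On lattices the polynomial bound holds for all distributions. Off the lattice some condition on the distribution is necessary: without one, $\Omega(n^{1/4})$ examples can be required on a tree. We also prove that, for general interaction graphs, the sample complexity must grow exponentially with the inverse gap.

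## I. Introduction

Ground states of quantum many-body systems are hard to compute, but their properties can sometimes be learned from experiments on related systems. Consider a family of gapped $n$-qubit Hamiltonians
$$H(x)=\sum_{j=1}^L h_j(\vec x_j),\qquad x=(\vec x_1,\dots,\vec x_L)\in[-1,1]^m,$$
with ground states $\rho(x)$. Neither the terms $h_j$ nor the observable $O$ of interest is known. A learner receives $N$ pairs $(x_\ell,y_\ell)$, with $x_\ell$ drawn from a distribution $\mathcal D$ and $y_\ell\approx \operatorname{Tr}(O\rho(x_\ell))$. It must return a function $h^*$ with
$$\mathbb E_{x\sim\mathcal D}\,|h^*(x)-\operatorname{Tr}(O\rho(x))|^2\le\epsilon. \tag{1}$$
Huang et al. [2] achieved this for lattice Hamiltonians and uniform $\mathcal D$ with $N=n^{O(1/\epsilon)}$. Lewis, Huang, Tran, Lehner, Kueng and Preskill [1] reduced this to $N=\log(n)\,2^{\mathrm{polylog}(1/\epsilon)}$ for any $\mathcal D$, assuming that the lattice geometry is known.

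Onorati et al. [3] proved comparable bounds that also cover thermal phases. Wanner et al. [4] removed the factor $\log n$ when $O$ is known, and analyzed a neural network for smooth product distributions. Che et al. [5] obtained a polynomial dependence on $1/\epsilon$ for a constant number of parameters. The closest work to ours is by Šmíd and Bondesan [6]. They allowed interactions decaying as $r^{-\alpha}$ in $d$ dimensions for $\alpha>2d$, with a sample complexity exponential in a power of $1/\epsilon$, and left $\alpha\le 2d$ open.

For an extensive number of parameters, these logarithmic bounds all rest on a finite-dimensional geometry. The influence of a parameter decays with its distance from the observable, and the volume grows slowly enough for the influences to be summed. On a tree or an expander that sum can diverge.

In this work we replace the lattice by a single normalization: each term acts on a few qubits, and the total strength of the terms touching any one qubit is bounded. Suppose that $\mathcal D$ is a product distribution with regular marginals, as in [2] and in the numerical experiments of [1], or has bounded relative entropy with respect to one. We prove that
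$$N=\log(n)\,2^{O(\log^2(1/\epsilon))}$$
examples suffice. This covers two-body power laws with any $\alpha>d$, and mean-field couplings. If the interaction graph has bounded degree, the bound improves to
$$N=\log(n)\,\mathrm{poly}(1/\epsilon).$$
Under the hypotheses of [1], this second bound holds for every $\mathcal D$. In no case does the learner need the interaction graph. This is consistent with the $n^{\Omega(1/\epsilon)}$ lower bound of [2], which concerns general smooth families of states.

We also prove two lower bounds. The first shows that arbitrary distributions cannot be allowed on general graphs. The second concerns the question, raised in [1], of whether an exponential dependence on the inverse gap is intrinsic. For general interaction graphs it is.

Our gains are in the hypotheses and the sample complexity. The running time is polynomial in $n$ at fixed $\epsilon$, and nearly linear for a known graph of bounded degree, but its dependence on $\epsilon$ is worse than in [1].

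## II. ML algorithm and rigorous guarantee

The model of [1] is a sparse combination of indicator functions. Ours is a sparse combination of expectation values of small quantum circuits, which are simulated classically.

### A. Definitions

We make three assumptions. Operator norms are spectral norms unless marked otherwise.

**(a) Hamiltonian.** There are $L\le\mathrm{poly}(n)$ terms, and $\vec x_j\in[-1,1]^q$. The term $h_j$ is continuously differentiable and acts on a fixed nonempty set $S_j$ of at most $k$ qubits. A *strength* $J_j>0$ bounds the norm of $h_j$ and of its derivative in every unit direction, and
$$\sum_{j:\,i\in S_j}J_j\le1\qquad\text{for every qubit } i. \tag{2}$$

**(b) Gap.** For every $x\in[-1,1]^m$, the lowest eigenvalue of $H(x)$ is separated from the next distinct eigenvalue by at least $\gamma\in(0,1]$. The state $\rho(x)$ is the normalized ground space projector.

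**(c) Observable.** $O=\sum_P\alpha_PP$ is a combination of Pauli operators of weight at most $k$, with $\sum_P|\alpha_P|\le B$ for some $B\ge1$.

We treat $k,q,B$ and, unless it is displayed, $\gamma$ as known constants. The *degree* $\Delta$ is an upper bound on the number of terms acting on any qubit, and may grow with $n$. We write $f(x)=\operatorname{Tr}(O\rho(x))$ and $f_P(x)=\operatorname{Tr}(P\rho(x))$.

By the *lattice case* we mean the setting of [1], in which $H(x)$ and $O$ are geometrically local in a fixed dimension $d$ and $\|O\|\le1$. There $\Delta=O(1)$, Eq. (2) holds after dividing $H$ by $\Delta$, and (c) follows from the bound $\sum_P|\alpha_P|=O(\|O\|)$ of [1, Theorem 2].

**Definition 1 (Correlation parameter).** A probability measure $\mu_j$ on $[-1,1]^q$ is *$\sigma$-regular* if it satisfies the log-Sobolev inequality $\operatorname{Ent}_{\mu_j}(u^2)\le2\sigma^2\,\mathbb E_{\mu_j}\|\nabla u\|_2^2$. The distribution $\mathcal D$ has *correlation parameter at most $\Gamma$* if, for some $\sigma\ge1$ and some product $\mu=\mu_1\otimes\dots\otimes\mu_L$ of $\sigma$-regular measures,
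$$\sigma^2\big(1+D_{\rm KL}(\mathcal D\,\|\,\mu)\big)\le\Gamma .$$

The uniform distribution has $\Gamma=O(1)$. So does any product distribution whose marginal densities lie between two positive constants. Conditioning such a distribution on an arbitrary event of probability $p$ gives $\Gamma=O(1+\log(1/p))$. The learner knows $\Gamma$, but not $\mathcal D$ or $\mu$.

### B. Feature mapping and ML model

A *template* $\theta$ is a circuit $U_\theta(z)$ on $Q$ qubits, followed by the measurement of a Pauli operator $P_\theta$. Its gates depend on $K$ blocks of parameters $z=(\vec z_1,\dots,\vec z_K)$ taken from a grid. Set $A_\theta(z)=U_\theta(z)^\dagger P_\theta U_\theta(z)$. Appendix B defines an explicit finite set $\Theta$ of templates. The numbers $K$, $Q$ and $|\Theta|$ are bounded independently of $n$.

For a tuple $\mathbf j\in[L]^K$, let $z_{\mathbf j}(x)$ be $(\vec x_{j_1},\dots,\vec x_{j_K})$ rounded to the grid. The feature map is the block-diagonal matrix
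$$\Phi(x)=\bigoplus_{\mathbf j\in[L]^K}\ \bigoplus_{\theta\in\Theta}\ \bigoplus_{\pm}\ \pm A_\theta(z_{\mathbf j}(x)),$$
of dimension $m_\Phi=2^{Q+1}L^K|\Theta|$. A hypothesis is a function $h_W(x)=B\operatorname{Tr}(W\Phi(x))$, where $W$ is a density matrix. The algorithm solves the convex program
$$\min_{W\succeq0,\ \operatorname{Tr}W=1}\ \frac1N\sum_{\ell=1}^N|h_W(x_\ell)-y_\ell|^2 \tag{3}$$
to additive accuracy $\epsilon/100$ and returns the resulting hypothesis $h^*$. For $1\times1$ blocks, this would be the $\ell_1$-regularized regression used in [1].

### C. Rigorous guarantee

**Theorem 1 (Sample and computational complexity).** *Assume (a)–(c), and let $\mathcal D$ have correlation parameter at most $\Gamma$. Let $n\ge2$, $0<\delta<1$ and $0<\epsilon<1/e$. Suppose that the algorithm receives*
$$N=\log(n/\delta)\,N_0,\qquad N_0=(\Gamma/\epsilon)^{O(\log(2\min\{\Delta,\ \Gamma/\epsilon\}))},$$
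*independent samples $x_\ell\sim\mathcal D$, with any labels satisfying $|y_\ell-f(x_\ell)|\le\epsilon$. Then $h^*$ satisfies Eq. (1) with probability at least $1-\delta$. In the lattice case this holds for every $\mathcal D$, with $\Gamma$ replaced by $1$.*

*Training and prediction take time $n^{\mathrm{poly}(\Gamma/\epsilon)}\,2^{N_0}\log(2/\delta)$. If $\Delta=O(1)$, the supports $S_j$ are known, and $O$ lies in the span of $O(n)$ known Pauli operators, the time can be reduced to $n\log(n/\delta)\,2^{\mathrm{poly}(\Gamma/\epsilon)}$.*

As in [1], classical shadows [7] extend the guarantee from one observable to all of them.

**Corollary 1.** *In Theorem 1, replace each label by a classical shadow of $\rho(x_\ell)$ made of $O(\log(nN/\delta)/\epsilon^2)$ randomized Pauli measurements. With the same scaling of $N$, one can learn $\hat\rho(x)$ such that, with probability at least $1-\delta$,*
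$$\mathbb E_{x\sim\mathcal D}|\operatorname{Tr}(O\hat\rho(x))-\operatorname{Tr}(O\rho(x))|^2\le\epsilon$$
*for all $O$ satisfying (c).*

The next theorem shows that a polynomial dependence on $\Gamma$ and an exponential dependence on $1/\gamma$ are both unavoidable.

**Theorem 2 (Lower bounds).** *The following hold for families satisfying (a)–(c), even if the learner knows the interaction graph, the distribution and the observable, which is a single-qubit $Z$.*

1. *For infinitely many $n$, there are families on a tree, with constant $k,\Delta,\gamma$, and a distribution with $\Gamma=O(n)$, for which error $1/40$ with success probability above $1/2$ requires more than $n^{1/4}/3$ samples. The labels may be exact.*
2. *For all sufficiently small $\gamma$ and all $\epsilon\le\gamma^{50}$, there are two-body families on $n=(1/\epsilon)^{O(1/\gamma)}$ qubits for which the task of Theorem 1, with uniform $\mathcal D$ and $\delta=1/2$, requires $(1/\epsilon)^{\Omega(1/\gamma)}$ samples.*

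## III. Proof ideas

The proof of Theorem 1 has three parts, carried out in Appendices A, B and C. We first show that few parameters matter. We then show that the dependence on those parameters has a short description. Finally we bound the prediction error. Theorem 2 is proved in Appendix D.

### A. Influence of the parameters

We split the linear response of $f_P$ at a time $T$, as in quasi-adiabatic continuation [8, 9], and measure the two pieces in different norms. The short-time piece of the gradient has $\ell_1$-norm $e^{O(T)}$, by a Lieb–Robinson bound. The long-time piece has $\ell_2$-norm $e^{-\Omega(\gamma T)}$, because a gap limits the fluctuations of a sum of few-body operators [10]. Neither estimate involves volume growth. Removing the large entries of the first piece gives the following.

**Theorem 3 (Few parameters carry the influence).** *Assume (a) and (b). For each Pauli operator $P$ of weight at most $k$ and each $0<\eta\le1/2$, there is a set $I_P\subseteq[L]$ with $|I_P|\le(\gamma\eta)^{-O(1/\gamma)}$ such that*
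$$\sum_{j\notin I_P}\|\nabla_{\vec x_j}f_P(x)\|_2^2\le\eta^2\qquad\text{for all }x .$$

The remaining parameters can still have a large effect when they move together. By concentration of measure, this is unlikely under a weakly correlated distribution, so they can be frozen at typical values.

### B. Simple form for the ground state property

A general Lipschitz function of $|I_P|$ variables needs exponentially many examples, so we use more structure. Once the other parameters are frozen, $\rho(x)$ can be prepared from one fixed state by changing the parameters in $I_P$ in small steps. In each step we replace $H$ by a random Hamiltonian with few terms, adapting ideas from randomized Hamiltonian simulation [11, 12]. The result is an average of templates.

**Theorem 4 (Simple form).** *Under the hypotheses of Theorem 1, the templates can be chosen so that $\log m_\Phi\le\log(n)\,(\Gamma/\epsilon)^{O(\log(2\min\{\Delta,\Gamma/\epsilon\}))}$ and some density matrix $W'$ satisfies*
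$$\mathbb E_{x\sim\mathcal D}|h_{W'}(x)-f(x)|^2\le\epsilon/100 .$$

### C. Prediction error bound

The input state of a template is unknown and has exponentially many entries. However, the number of examples needed to learn a state on average over measurements is only logarithmic in its dimension. This observation is due to Aaronson [13], and we use it in the Rademacher form of [14]. It makes the sample complexity of Eq. (3) proportional to $\log m_\Phi$. Not knowing the graph only adds $K\log L$ to this logarithm.

## IV. Outlook

For weakly correlated parameters, a gap and few-body interactions are enough to learn from $O(\log n)$ experiments. In our proof, geometry is needed only to handle strongly correlated parameters and to reduce the running time.

Several questions remain. Can the running time be made quasi-polynomial in $1/\epsilon$ on all graphs of bounded degree? Is the sample complexity polynomial in $1/\epsilon$ for unbounded degree? Does Theorem 1 hold for product distributions with discrete marginals, for which a Euclidean gradient bound does not by itself give concentration? Finally, the exponent $O(1/\gamma)$ in Theorem 3 is optimal, but our proof of Theorem 1 loses further powers of $1/\gamma$ in the exponent. Are these losses necessary?

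# Appendices

Appendix A proves Theorem 3 and uses it to freeze most parameters. Appendix B constructs the templates and proves Theorem 4. Appendix C deduces Theorem 1 and Corollary 1. Appendix D proves Theorem 2 and can be read independently.

## A. Influence of the parameters

Write $\alpha^H_t(A)=e^{itH}Ae^{-itH}$. We repeatedly use Duhamel's formula,
$$\alpha_t^{H'}(A)-\alpha_t^{H''}(A)=i\int_0^t\alpha^{H'}_{t-s}\big([H'-H'',\alpha_s^{H''}(A)]\big)\,ds. \tag{A1}$$

### 1. A Lieb–Robinson bound in terms of chains

Fix a set $\Lambda$ of at most $k$ qubits. A *chain* from $\Lambda$ is a sequence $(j_1,\dots,j_l)$ such that consecutive sets in $\Lambda,S_{j_1},\dots,S_{j_l}$ intersect. The following self-avoiding form of the Lieb–Robinson bound is known [15]. We include its short proof.

**Lemma 1.** *Let $H'=\sum_jh'_j$, where $h_j'$ is Hermitian, acts on $S_j$ and has norm at most $J_j'$. If $A$ acts on $\Lambda$ and $V$ acts on $\Lambda'$, then*
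$$\|[V,\alpha_t^{H'}(A)]\|\le2\|A\|\|V\|\sum_{l\ge0}\frac{(2|t|)^l}{l!}\sum J'_{j_1}\cdots J'_{j_l}.$$
*The inner sum runs over chains from $\Lambda$ with distinct entries whose last support meets $\Lambda'$. For $l=0$ it is $1$ if $\Lambda$ meets $\Lambda'$, and $0$ otherwise.*

*Proof.* We use induction on the number of nonzero terms. The claim is immediate if $\Lambda$ meets $\Lambda'$. Otherwise, form $H''$ by deleting all terms whose supports meet $\Lambda'$. Then $V$ commutes with $\alpha^{H''}_t(A)$, so for $t\geq0$ Eq. (A1) gives
$$\|[V,\alpha_t^{H'}(A)]\|\le2\|V\|\sum_{j\text{ deleted}}\int_0^{t}\|[h_j',\alpha_s^{H''}(A)]\|\,ds .$$
If no nonzero term was deleted, we are done. Otherwise, apply the induction hypothesis to $H''$ and integrate. Since $j$ is absent from $H''$, appending it to a chain keeps the entries distinct. Negative $t$ is treated in the same way. ∎

For $T>0$, define
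$$a_j=\sum_{l\ge1}\frac{(2T)^l}{l!}\sum_{\text{chains with }j_l=j}J_{j_1}\cdots J_{j_l}.$$
By Eq. (2), the products $J_{j_1}\cdots J_{j_l}$ over all chains of length $l$ sum to at most $k^l$. Hence
$$\sum_ja_j\le e^{2kT},\qquad\sum_{l>r}\frac{(2kT)^l}{l!}\le e^{2ekT-r}, \tag{A2}$$
where the second expression bounds the contribution of chains longer than $r$. If $A$ acts on $\Lambda$ with $\|A\|\le1$, and $V$ acts on $S_j$ with $\|V\|\le J_j$, then Lemma 1 gives
$$\int_0^T\|[V,\alpha^{H(x)}_{\pm t}(A)]\|\,dt\le a_j. \tag{A3}$$

### 2. Splitting the response

For an integer $\nu\ge1$, let $\tau$ be a sum of $\nu$ independent variables uniform on $[-e/\gamma,e/\gamma]$. Then $|\tau|\le T:=e\nu/\gamma$, and $|\mathbb Ee^{i\omega\tau}|\le e^{-\nu}$ for $|\omega|\ge\gamma$. For Hermitian $H'$ and $V$, define
$$G(H',V)=\mathbb E_\tau\int_0^\tau\alpha_t^{H'}(V)\,dt .$$
This operator is Hermitian and linear in $V$. Using Eq. (A1) for the second bound,
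$$\|G(H',V)\|\le T\|V\|,\qquad\|G(H',V)-G(H'',V)\|\le T^2\|H'-H''\|\,\|V\|. \tag{A4}$$

**Lemma 2.** *Let $V$ and $\dot\rho$ be the derivatives of $H(x)$ and $\rho(x)$ along $u\in\mathbb R^m$. Then $\|\dot\rho\|_1\le2\|V\|/\gamma$, and*
$$\dot\rho=i[G(H,V),\rho]+\mathcal R,\qquad\|\mathcal R\|_1\le\frac{2e^{-\nu}}{\gamma}\min\Big\{\|V\|,\ \frac{2k\|u\|_2}{\sqrt\gamma}\Big\}.$$

*Proof.* Let $E$ be the ground energy, $\Pi^\perp$ the projector onto the excited states, and $R=(H-E)^{-1}\Pi^\perp$. The uniform gap keeps the ground space dimension constant. First-order perturbation theory gives $\dot\rho=-(RV\rho+\rho VR)$, which proves the first claim.

Differentiating $[H,\rho]=0$ gives $[H,\dot\rho]=-[V,\rho]$, so $\frac d{dt}\alpha^H_t(\dot\rho)=-i[\alpha^H_t(V),\rho]$. Integrating from $0$ to $\tau$ and averaging yields the decomposition, with
$$\mathcal R=\mathbb E\,\alpha^H_\tau(\dot\rho)=-\big(\mathbb Ee^{i\tau(H-E)}\big)RV\rho+\text{h.c.}$$
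Therefore $\|\mathcal R\|_1\le2e^{-\nu}\gamma^{-1}\|\Pi^\perp V\rho^{1/2}\|_2$. The last norm is at most $\|V\|$. It also satisfies
$$\gamma\|\Pi^\perp V\rho^{1/2}\|_2^2\le\operatorname{Tr}\big(\rho V(H-E)V\big)=\tfrac12\operatorname{Tr}\big(\rho\,[V,[H,V]]\big).$$

It remains to show that $\|[V,[H,V]]\|\le8k^2\|u\|_2^2$. Write $V=\sum_jv_j$, where $\|v_j\|\le J_ju_j$ and $u_j$ is the length of the $j$th block of $u$. The commutator $[v_j,[h_l,v_{j'}]]$ has norm at most $2J_jJ_lJ_{j'}(u_j^2+u_{j'}^2)$. It vanishes unless $S_l$ meets $S_{j'}$ and $S_j$ meets $S_l\cup S_{j'}$. If either $j$ or $j'$ is fixed, Eq. (2) shows that the products of the other two strengths sum to at most $2k^2$. The total is at most $8k^2\sum_jJ_ju_j^2$, and $J_j\le1$. ∎

### 3. Proof of Theorem 3

Take $\Lambda$ to be the support of $P$. By Lemma 2 and Eq. (A3),
$$|u\cdot\nabla f_P(x)|\le\|[P,G(H,V)]\|+\|\mathcal R\|_1\le\sum_ja_ju_j+4k\gamma^{-3/2}e^{-\nu}\|u\|_2. \tag{A5}$$
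Choose $\nu=\lceil\ln(8k\gamma^{-3/2}/\eta)\rceil$, so that the last term is at most $\eta\|u\|_2/2$. Set
$$I_P=\{j:\ a_j>\eta^2e^{-2kT}/4\}.$$
By Eq. (A2), $|I_P|\le4e^{4kT}/\eta^2=(\gamma\eta)^{-O(1/\gamma)}$ and $\sum_{j\notin I_P}a_j^2\le\eta^2/4$. For $u$ supported outside $I_P$, the Cauchy–Schwarz inequality then bounds Eq. (A5) by $\eta\|u\|_2$. ∎

For bounded degree there is a simpler choice of $I_P$. Let $\mathcal B_r$ be the set of terms reached from $\Lambda$ by chains of length at most $r$. Taking $\nu=\lceil\gamma r/(4e^2k)\rceil$ in Eqs. (A2) and (A5) gives
$$\Big(\sum_{j\notin\mathcal B_r}\|\nabla_{\vec x_j}f_P\|_2^2\Big)^{1/2}\le Ce^{-cr} \tag{A6}$$
for constants $C,c>0$. Since $|\mathcal B_r|\le r(k\Delta)^r$, when $\Delta=O(1)$ we may take $I_P=\mathcal B_r$ with $r=O(\log(1/\eta))$, and still $|I_P|\le\mathrm{poly}(1/\eta)$.

### 4. Freezing the other parameters

Write $(x_I,x^*)$ for the point that agrees with $x$ on the blocks in $I$ and with $x^*$ elsewhere.

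**Lemma 3.** *For $I=I_P$, there is a point $x^*$ such that*
$$\mathbb E_{x\sim\mathcal D}|f_P(x)-f_P(x_I,x^*)|^2\le4\Gamma\eta^2 .$$
*In the lattice case, this holds for every $\mathcal D$ with $\Gamma=1$ and $I=\mathcal B_r$, for some $r=O(\log(1/\eta))$.*

*Proof.* Take $\mu$ and $\sigma$ from Definition 1, and let $F(x)=f_P(x)-\mathbb E_{x^*\sim\mu}f_P(x_I,x^*)$. For fixed $x_I$, the function $F$ of the other blocks has mean zero under $\mu$ and gradient of length at most $\eta$. The log-Sobolev inequality tensorizes, so Herbst's argument [16] gives
$$\mathbb E_\mu\big[e^{\lambda F}\mid x_I\big]\le e^{\lambda^2\sigma^2\eta^2/2}\qquad\text{for all }\lambda\in\mathbb R .$$
In particular the conditional variance is at most $\sigma^2\eta^2$. Averaging over a centered Gaussian $\lambda$ of variance $1/(2\sigma^2\eta^2)$ gives $\mathbb E_\mu e^{F^2/(4\sigma^2\eta^2)}\le\sqrt2$. The variational formula for relative entropy now yields
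$$\mathbb E_{\mathcal D}F^2\le4\sigma^2\eta^2\big(D_{\rm KL}(\mathcal D\|\mu)+\tfrac12\ln2\big).$$
Consequently
$$\mathbb E_{x^*\sim\mu}\,\mathbb E_{x\sim\mathcal D}|f_P(x)-f_P(x_I,x^*)|^2\le\mathbb E_{\mathcal D}F^2+\sigma^2\eta^2\le4\Gamma\eta^2,$$
and some $x^*$ does at least as well as the average.

The lattice statement is a form of [1, Lemma 2]. There $|\mathcal B_r|=O(r^d)$. Applying Cauchy–Schwarz and Eq. (A6) to each shell, the gradient outside $\mathcal B_r$ has $\ell_1$-norm at most $\sum_{r'\ge r}\sqrt{q|\mathcal B_{r'+1}|}\,Ce^{-cr'}$. This is at most $\eta$ for some $r=O(\log(1/\eta))$, so $x^*=0$ works for every $x$. ∎

## B. Simple form for the ground state property

### 1. Random sparsification

With all-to-all couplings, many weak terms act collectively and cannot be discarded. We sample them instead.

**Lemma 4.** *Let $|\Lambda|\le k$, $T\ge1$ and $0<\zeta\le1/2$, and put $\xi=T+\log(1/\zeta)$. There is a random vector $(b_j)$, with $0\le b_jJ_j\le1$ and at most*
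$$K'=\exp O\big(\xi\min\{\xi,\log(2\Delta)\}\big)$$
*nonzero entries, such that $H_b(x)=\sum_jb_jh_j(\vec x_j)$ satisfies*
$$\big\|\alpha_t^{H(x)}(A)-\mathbb E_b\,\alpha_t^{H_b(x)}(A)\big\|\le4\zeta\|A\|$$
*for all $x$, all $|t|\le T$ and all $A$ acting on $\Lambda$. The law of $b$ does not depend on $x$, $t$ or $A$.*

*Proof.* We may assume $\|A\|=1$ and $t\ge0$. Put $\lambda=\zeta e^{-2kT}/(4T)$ and $p_j=\min\{1,J_j/\lambda\}$. Let the $c_j$ be independent, equal to $1/p_j$ with probability $p_j$ and to $0$ otherwise. Then $\mathbb Ec_j=1$ and $c_jJ_j\le1$.

*Sampling.* We replace the coefficients $1$ by $c_j$ one at a time. Only indices with $p_j<1$ need attention. Let $H^0$ be the current Hamiltonian with the $j$th term removed, and let $\alpha^\beta$ be the dynamics of $H^0+\beta h_j$. By Eq. (A1),
$$\alpha_t^\beta(A)=\alpha_t^0(A)+i\beta\int_0^t\alpha^\beta_{t-s}\big([h_j,\alpha_s^0(A)]\big)\,ds .$$
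Replacing $\alpha^\beta_{t-s}$ by $\alpha^0_{t-s}$ makes the right side affine in $\beta$, at a cost of at most
$$2\beta^2J_jT\int_0^T\|[h_j,\alpha_s^0(A)]\|\,ds .$$
The affine part has the same expectation for $\beta=c_j$ as for $\beta=1$. The chains in Lemma 1 have distinct entries, and the coefficients of $H^0$ are independent with mean at most one, so the integral has expectation at most $a_j$. Moreover $c_j$ is independent of $H^0$, and $J_j(\mathbb Ec_j^2+1)\le2\lambda$. This replacement therefore costs at most $4\lambda Ta_j$. By Eq. (A2), all replacements together cost at most $\zeta$.

*Truncation.* Call $j$ active if $c_j\ne0$. Keep $j$ if it ends a chain from $\Lambda$ of at most $r=\lceil2ekT+\ln(1/\zeta)\rceil$ active terms, and discard it otherwise. By Eq. (A1) and Lemma 1, discarding changes the evolved operator by at most
$$\sum_{l>r}\frac{(2T)^l}{l!}\sum\ \prod_{i=1}^lc_{j_i}J_{j_i},$$
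where the inner sum runs over chains with distinct entries. Indeed, a chain of kept terms followed by an active discarded term must be longer than $r$. By Eq. (A2), the expectation is at most $\zeta$.

*Counting.* At each qubit, the $p_j$ sum to at most $D=\min\{\Delta,1/\lambda\}$. Every kept term ends a chain of at most $r$ distinct active terms, so the expected number of kept terms is at most $r(kD)^r$. Set $K'=\lceil r(kD)^r/\zeta\rceil$, which has the stated size. Let $b_j=c_j$ on kept terms and $b_j=0$ elsewhere, except that we set $b=0$ if more than $K'$ terms are kept. The exception has probability at most $\zeta$ and costs at most $2\zeta$. ∎

### 2. Templates

Given $K\ge1$ and $0<\eta\le1/2$, set
$$\nu=\Big\lceil\ln\frac{qK}{\gamma\eta}\Big\rceil,\quad T=\frac{e\nu}\gamma,\quad\zeta=\frac\eta{qKT},\quad g=\Big\lceil\frac{qKT^2}\eta\Big\rceil,\quad M=qKg .$$
From now on, $G$ is defined with this value of $\nu$. Take $K'$ from Lemma 4 and put $Q=k+kM(K'+1)$. The grid is $\mathbb G=\{-1,-1+1/g,\dots,1\}$. For each $k'\le k$, fix a $1/(g^2K')$-net of the Hermitian operators of norm at most one on $k'$ qubits. We choose it to contain $0$ and to have $\mathrm{poly}(g,K')$ elements.

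**Definition 2 (Template).** A *table* is an operator-valued function of $z=(\vec z_1,\dots,\vec z_K)\in\mathbb G^{qK}$ that depends on at most one block of $z$, acts on a fixed set of at most $k$ of the $Q$ qubits, and takes values in the net. A *template* $\theta$ consists of a Pauli operator $P_\theta$ and, for each $s=1,\dots,M$, a table $\tilde V_s$ and a sum $\tilde H_s$ of $K'$ tables. Its circuit is
$$U_\theta(z)=U_M\cdots U_1,\qquad U_s=\exp\!\big(iG(\tilde H_s(z),\tilde V_s(z))\big).$$

Let $\Theta$ be the set of all templates. A table is specified by its qubits, its block and $(2g+1)^q$ elements of the net. Hence
$$Q+\log|\Theta|\le\mathrm{poly}(K,K',g). \tag{B1}$$

**Lemma 5.** *Let $P$ have weight at most $k$, let $x^*\in[-1,1]^m$, and let the tuple $\mathbf j\in[L]^K$ contain every element of a set $I$. There is a random pair $(\theta,\omega)$, consisting of a template and a $Q$-qubit state, such that*
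$$\big|f_P(x_I,x^*)-\mathbb E\operatorname{Tr}\big(\omega A_\theta(z_{\mathbf j}(x))\big)\big|\le27\eta\qquad\text{for all }x .$$

*Proof.* Let $z$ be the rounding of $x_I$. By Lemma 2, rounding changes $f_P$ by at most $qK/(\gamma g)\le\eta$.

We move from $(0_I,x^*)$ to $(z,x^*)$ one coordinate at a time, allotting $g$ steps to each coordinate. A step moves the coordinate by $1/g$ toward its target, or does nothing if the target has been reached. We pad with idle steps to obtain $M$ steps. Let $H_s$ and $\rho_s$ be the Hamiltonian and ground state before step $s$, and let $V_s=H_{s+1}-H_s$. Then $\|V_s\|\le1/g$, and $V_s$ acts on a set $\Lambda_s$ of at most $k$ qubits that does not depend on $z$. The operator $V_s$ and each term of $H_s$ depend on at most one block of $z$.

During step $s$, we have $\|H-H_s\|\le1/g$ and $\|\rho-\rho_s\|_1\le2/(\gamma g)\le T/g$. Integrating Lemma 2 over the step and using Eq. (A4) gives
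$$\big\|\rho_{s+1}-\rho_s-i[G(H_s,V_s),\rho_s]\big\|_1\le\frac{2e^{-\nu}}{\gamma g}+\frac{4T^2}{g^2}.$$

Independently for each $s$, draw $b$ from Lemma 4 with $\Lambda=\Lambda_s$. Round $V_s$ and the terms of the sparsified $H_s$ to the net. This gives a table $\tilde V_s$ and a sum of tables $\tilde H_s$, each within $1/g^2$ of the operator it replaces. By Lemma 4 and Eq. (A4), the operator $\tilde G_s=G(\tilde H_s,\tilde V_s)$ satisfies
$$\|\mathbb E\tilde G_s-G(H_s,V_s)\|\le\frac{4\zeta T}g+\frac{2T^2}{g^2},\qquad\|\tilde G_s\|\le\frac{2T}g .$$
Taylor's theorem gives $\|U_s\rho_sU_s^\dagger-\rho_s-i[\tilde G_s,\rho_s]\|_1\le2\|\tilde G_s\|^2$. Combining these estimates,
$$\|\rho_{s+1}-\mathbb E\,U_s\rho_sU_s^\dagger\|_1\le\frac{2e^{-\nu}}{\gamma g}+\frac{8\zeta T}g+\frac{16T^2}{g^2}\le\frac{26\eta}M .$$
The maps $\mathbb E\,U_s(\cdot)U_s^\dagger$ do not increase the trace norm, and the draws are independent. With $U=U_M\cdots U_1$, it follows that
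$$\|\rho(z,x^*)-\mathbb E\,U\rho_1U^\dagger\|_1\le26\eta .$$

For fixed draws, $P$ and all the tables act on a set of at most $Q$ qubits. Neither this set nor the state $\rho_1$ depends on $z$. Relabeling these qubits, and adding idle ones if necessary, gives the template $\theta$. We take $\omega$ to be the corresponding marginal of $\rho_1$. ∎

### 3. Proof of Theorem 4

Take $\eta=\sqrt{\epsilon/\Gamma}/(290B)$, and let $K=\mathrm{poly}(\Gamma/\epsilon)$ bound the sizes of the sets in Lemma 3. Then $g=\mathrm{poly}(\Gamma/\epsilon)$ and $\xi=O(\log(\Gamma/\epsilon))$. The bound on $\log m_\Phi$ follows from Lemma 4, Eq. (B1) and $\log L=O(\log n)$.

By Lemmas 3 and 5, for each $P$ there is a density matrix $W_P$ such that $\operatorname{Tr}(W_P\Phi(x))$ is within $2\sqrt\Gamma\eta+27\eta\le29\sqrt\Gamma\eta$ of $\operatorname{sign}(\alpha_P)f_P(x)$ in $L^2(\mathcal D)$. It is obtained by placing $\omega$ in the block $(\mathbf j,\theta,\operatorname{sign}\alpha_P)$ and averaging.

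Form $\sum_P(|\alpha_P|/B)W_P$. Complete it to a density matrix $W'$ by adding equal positive multiples of the identity to one block and to its negative, which does not change the hypothesis. By the triangle inequality, $h_{W'}$ is within $29B\sqrt\Gamma\eta=\sqrt\epsilon/10$ of $f$ in $L^2(\mathcal D)$. ∎

## C. ML algorithm and sample complexity

### 1. Prediction error bound

Write $\|h\|_N^2=\frac1N\sum_\ell h(x_\ell)^2$ and $\|h\|_{\mathcal D}^2=\mathbb E_{\mathcal D}h^2$. For independent uniform signs $s_\ell$ and Hermitian matrices $\Phi_\ell$ of dimension $m_\Phi$ and norm at most one, the bound for matrix Rademacher series [17] states that $\mathbb E\lambda_{\max}(\sum_\ell s_\ell\Phi_\ell)\le\sqrt{2N\ln m_\Phi}$. The class $\{h_W\}$ therefore has Rademacher complexity at most $B\sqrt{2\ln m_\Phi/N}$.

Since $|h_W|,|f|\le B$, the loss $(h_W-f)^2$ is at most $4B^2$ and is $4B$-Lipschitz in $h_W$. The Rademacher bound for Lipschitz losses [18] gives, with probability at least $1-\delta/2$ and for all $W$,
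$$\|h_W-f\|_{\mathcal D}^2\le\|h_W-f\|_N^2+8B^2\sqrt{\frac{2\ln m_\Phi}N}+4B^2\sqrt{\frac{\ln(2/\delta)}{2N}} . \tag{C1}$$
Take $N\ge CB^4\epsilon^{-2}\ln(m_\Phi/\delta)$ for a large constant $C$. By Theorem 4, the sample size in Theorem 1 is sufficient for this. The last two terms of Eq. (C1) then sum to at most $\epsilon/100$. Hoeffding's inequality and Theorem 4 also give $\|h_{W'}-f\|_N^2\le\epsilon/50$ with probability at least $1-\delta/2$.

Assume that both events occur. Let $\pi$ be the nearest-point projection onto the compact convex set of vectors $(h_W(x_\ell))_{\ell\le N}$. Since $h^*$ nearly minimizes Eq. (3),
$$\|h^*-\pi(y)\|_N^2\le\|h^*-y\|_N^2-\|\pi(y)-y\|_N^2\le\epsilon/100 .$$
The projection does not increase distances, so $\|\pi(y)-\pi(f)\|_N\le\epsilon$. Finally, $\|\pi(f)-f\|_N\le\|h_{W'}-f\|_N$. Using $\epsilon<1/e$,
$$\|h^*-f\|_N\le\big(0.1+e^{-1/2}+50^{-1/2}\big)\sqrt\epsilon<0.85\sqrt\epsilon .$$
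Equation (C1) now gives $\|h^*-f\|_{\mathcal D}^2\le\epsilon$.

### 2. Computational time

The Frank–Wolfe method [19] solves Eq. (3) to the required accuracy in $O(B^2/\epsilon)$ iterations. Each iteration needs an approximate extreme eigenvector of a linear combination of the $\Phi(x_\ell)$. This can be found block by block, and the gates within a block can be computed by diagonalizing $\tilde H_s$. The total time for training and prediction is at most
$$N\,L^K\,|\Theta|\,2^{O(Q)}\,\mathrm{poly}(1/\epsilon).$$
By Eq. (B1), this gives the first time bound for a suitable constant in $N_0$.

Under the additional assumptions of Theorem 1, we keep only one tuple $\mathbf j$ for each of the $O(n)$ candidate Pauli operators. The tuple lists $\mathcal B_r$ and is found by breadth-first search. By Eq. (A6), the proof of Theorem 4 is unchanged, and $L^K$ is replaced by $O(n)$. This completes the proof of Theorem 1. ∎

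### 3. Proof of Corollary 1

There are at most $(4n)^k$ Pauli operators of weight at most $k$. With probability at least $1-\delta/2$, the shadows estimate all of them in all $N$ states to accuracy $\epsilon/B^2$ [7]. Apply Theorem 1 to each $P$, with error $\epsilon/B^2$ and failure probability $\delta/(2(4n)^k)$, to obtain $h_P^*$. Set $\hat\rho(x)=2^{-n}\sum_Ph_P^*(x)P$. For any $O$ satisfying (c), the $L^2(\mathcal D)$ error is at most $\sum_P|\alpha_P|\sqrt\epsilon/B\le\sqrt\epsilon$. ∎

## D. Lower bounds

### 1. Correlated parameters on a tree

We prove part 1 of Theorem 2. The construction uses the fact that an Ising model on a tree can have a gapped Glauber dynamics while remaining sensitive to its boundary [20].

*The Hamiltonians.* Place a qubit on each vertex of a tree of height $4r$ in which every internal vertex has $b=2^{20}$ children. Let $\beta=1/(8\sqrt b)=2^{-13}$. For fields $\phi_v$, define the projectors
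$$\Pi_v=\tfrac12\big(1-\tanh(F_v)Z_v-\operatorname{sech}(F_v)X_v\big),\qquad F_v=\phi_v+\beta\sum_{u\sim v}Z_u .$$
Let $p(z)\propto\exp(\beta\sum_{\{u,v\}}z_uz_v+\sum_v\phi_vz_v)$, where the first sum is over edges. In the vector $\sum_z\varphi(z)\sqrt{p(z)}\,|z\rangle$, the operator $\sum_v\Pi_v$ has expectation
$$\mathcal E(\varphi)=\sum_v\mathbb E_p\operatorname{Var}_p(\varphi\mid z_u,\,u\ne v).$$

By [21, Theorem 1], a measure proportional to $\exp(\frac12z^{\mathsf T}\mathsf Jz+\phi\cdot z)$ with $0\preceq\mathsf J\prec1$ satisfies $\mathcal E(\varphi)\ge(1-\|\mathsf J\|)\operatorname{Var}(\varphi)$ for all fields. The adjacency matrix $\mathsf A$ of the tree has norm at most $2\sqrt b$, so we may take $\mathsf J=\beta\mathsf A+1/4$. Thus $\sum_v\Pi_v$ has the unique ground state $\sum_z\sqrt{p(z)}\,|z\rangle$ and gap at least $1/2$.

Divide the leaves into $b^r$ classes according to the last $r$ digits of their addresses. For $w\in\{\pm1\}^{b^r}$, set $\phi_v=w_a\max\{x_v,0\}^2$ on leaves of class $a$, and $\phi_v=0$ on internal vertices. Then $H_w(x)=\sum_v\Pi_v/(b+2)$ satisfies (a) and (b) with $q=1$, $k=\Delta=b+2$ and $\gamma=1/(2b+4)$. Let $f_w$ be the expectation of $Z$ at the root.

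*The distribution.* Choose a class $a$ uniformly. Draw $x_v$ uniformly from $[1/2,1]$ on the leaves of that class, and from $[-1,0]$ elsewhere. The density relative to the uniform distribution is at most $4^n$, so $\Gamma=O(n)$. On such an input, $f_w(x)$ depends on $w$ only through $w_a$, and is odd in $w_a$.

Suppose that $w_a=1$. Summing out spins from the leaves upward gives $f_w=\tanh\psi_{\rm root}$, where
$$\psi_v=\phi_v+\sum_{u\text{ child of }v}\operatorname{artanh}(\tanh\beta\,\tanh\psi_u).$$
All $\psi_u$ are nonnegative, and each summand is at least $2^{-15}\min\{\psi_u,1\}$. Every vertex at height $r$ has a leaf of class $a$ below it, so it has $\psi_v\ge2^{-15r}/4$. By induction, $\psi_v\ge2^{5t-15r}/4$ at height $r+t$ for $t\le3r$. Hence $f_w(x)\ge\tanh(1/4)>0.24$.

*The bound.* Since $n\le2b^{4r}$, a sample of size $N\le n^{1/4}/3$ misses at least half of the classes. Fix the inputs and the learner's randomness. Pair each $w$ with the vector obtained by flipping the signs of all unseen classes. The two families produce the same data and hence the same hypothesis, so their prediction errors sum to at least $0.24^2>2/40$. For uniformly random $w$, the error therefore exceeds $1/40$ with probability at least $1/2$. ∎

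### 2. A transverse-field Ising lemma

Let $\mathsf J$ be a symmetric matrix with nonnegative entries, zero diagonal, connected graph and $\|\mathsf J\|<1$. Define
$$H_\phi=-\sum_iX_i-\sum_{i<j}\mathsf J_{ij}Z_iZ_j-\sum_i\phi_iZ_i,\qquad F_i=\phi_i+\sum_j\mathsf J_{ij}Z_j .$$
By the Perron–Frobenius theorem, the ground state $\psi$ is unique and positive in the $Z$ basis. Brackets denote expectations in $\psi$. With $E$ the ground energy and $R=(H_\phi-E)^{-1}\Pi^\perp$, the susceptibility is $\chi_{ij}=\partial\langle Z_i\rangle/\partial\phi_j=2\langle Z_iRZ_j\rangle$. Put $\bar\chi=(1-\mathsf J)^{-1}$. Direct computation gives
$$[H_\phi,[H_\phi,Z_j]]=4(Z_j-X_jF_j),\qquad\langle Z_i(H_\phi-E)Z_j\rangle=2\delta_{ij}\langle X_i\rangle. \tag{D1}$$

We use the inequality of Ding, Song and Sun [22, Corollary 1.3]: in a finite classical ferromagnetic Ising model with arbitrary fields, the covariance of two spins is at most their zero-field correlation. It is applied to Trotterized transverse-field models in [24], and related field-uniform susceptibility bounds appear in [23]. The last step of the next proof is Simon's argument [25].

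**Lemma 6.** *For every $\phi$, the gap of $H_\phi$ is at least $2\sqrt{1-\|\mathsf J\|}$, and $0\le\chi_{ij}\le\bar\chi_{ij}$ for all $i,j$.*

*Proof.* First let $\phi=0$, and work in the $X$ basis. There $H_0$ has nonpositive off-diagonal entries and is irreducible on each sector of the parity $\prod_iX_i$. The ground state is positive on the even sector. The lowest odd eigenvector $\psi_1$, with excitation energy $\gamma_0>0$, is positive on the odd sector. On that sector, $R=\int_0^\infty e^{-t(H_0-E)}dt$ has nonnegative entries. Also $X_jZ_l\le Z_l$ entrywise for $j\ne l$.

Let $v_j=\langle\psi_1|Z_j|\psi\rangle>0$. The first identity in Eq. (D1) gives $\gamma_0^2v\ge4(1-\mathsf J)v$ entrywise. Taking the inner product with $v$ shows that $\gamma_0^2\ge4(1-\|\mathsf J\|)$. Next, apply $\frac12\langle\psi|Z_iR\,(\cdot)\,|\psi\rangle$ to the same identity. This gives
$$\delta_{ij}\ge\delta_{ij}\langle X_i\rangle\ge\big(\chi(1-\mathsf J)\big)_{ij}.$$
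Multiplying by the entrywise nonnegative matrix $\bar\chi$ proves $\chi_{ij}\le\bar\chi_{ij}$ at $\phi=0$.

Now let $\phi$ be arbitrary. For real functions $U,U'$ of the $Z_i$, set
$$C_t^\phi(U,U')=\langle U\,\Pi^\perp e^{-t(H_\phi-E)}\,U'\rangle .$$
By the Trotter formula, this symmetric bilinear form is a limit of covariances in classical ferromagnetic Ising models, in which $\phi$ enters only as an external field. The FKG and Ding–Song–Sun inequalities give
$$0\le C_t^\phi(Z_i,Z_j)\le C_t^0(Z_i,Z_j)\le e^{-\gamma_0t}.$$
Since $\chi_{ij}=2\int_0^\infty C_t^\phi(Z_i,Z_j)\,dt$, the bounds on $\chi$ follow.

Because $\psi$ is positive, a real first excited state can be written as $U\psi$. Let $\Sigma=\sum_iZ_i$, and rescale $U$ so that both $\Sigma+U$ and $\Sigma-U$ are increasing. FKG gives $C_t^\phi(\Sigma+U,\Sigma-U)\ge0$. Thus $C_t^\phi(U,U)\le C_t^\phi(\Sigma,\Sigma)\le n^2e^{-\gamma_0t}$ for all $t$, and the gap is at least $\gamma_0$. ∎

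### 3. Dependence on the gap

We prove part 2 of Theorem 2.

*The Hamiltonians.* Put $\kappa=3\gamma\le1/2$, and set
$$r=\Big\lfloor\frac{\ln(1/\epsilon)}{12\kappa}\Big\rfloor,\qquad\lambda=\frac{\kappa^5e^{-\kappa r}}{480},\qquad n_0=\Big\lceil\frac3{\kappa\lambda^2}\Big\rceil .$$
Place $n_0$ qubits on each vertex of a binary tree of depth $r$. Let $\mathsf J_{ij}=1/(2\sqrt2\,n_0\cosh\kappa)$ for qubits on adjacent vertices, and $\mathsf J_{ij}=0$ otherwise. Then $\|\mathsf J\|\le1/\cosh\kappa\le1-\kappa^2/4$. By Lemma 6, $H_\phi$ has gap at least $\kappa$, and $\|\chi\|\le\|\bar\chi\|\le4/\kappa^2$.

On the $n_r=2^rn_0$ leaf qubits, put $\phi_j=\lambda w_jx_j$, with unknown signs $w_j$. All other fields vanish, and all other terms ignore their parameters. Then $H_\phi/3$ satisfies (a) and (b) with $k=2$ and gap $\gamma$, and $n\le2n_r=(1/\epsilon)^{O(1/\gamma)}$. Let $f_w$ be the expectation of $Z$ on one root qubit. Below, $\mathbb E$ averages over uniform $x$.

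Let $e_t$ be the normalized indicator vector of the qubits at depth $t$. Then $\mathsf Je_t=(e_{t-1}+e_{t+1})/(2\cosh\kappa)$, with $e_{-1}=e_{r+1}=0$. Inverting the resulting tridiagonal matrix gives
$$\vartheta:=e_0^{\mathsf T}\bar\chi e_r=\frac{\sinh2\kappa}{\sinh((r+2)\kappa)}\ge\kappa e^{-\kappa r}.$$
We show that the true susceptibility comes close to this upper bound on average.

*The local fields are small.* Write $Z(v)=\sum_iv_iZ_i$, and similarly $Y(v)$. A row $v$ of $\mathsf J$ has $\|v\|_2^2\le1/n_0$. By the gap and Eq. (D1), the variance of $Z(v)$ in $\psi$ is at most $2\|v\|_2^2/\kappa$.

The mean $\langle Z(v)\rangle$ is odd in $x$, and its gradient has length at most $\lambda\|\chi\|\|v\|_2\le\|v\|_2$. The Poincaré inequality on the cube, whose constant is $4/\pi^2<1$, gives $\mathbb E\langle Z(v)\rangle^2\le\|v\|_2^2$. Thus $\mathbb E\langle Z(v)^2\rangle\le3/(\kappa n_0)\le\lambda^2$, and $\mathbb E\langle F_i^2\rangle\le4\lambda^2$.

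Resetting qubit $i$ to $|+\rangle$ cannot lower the energy, so $\langle1-X_i\rangle\le\langle Z_iF_i\rangle$. Therefore
$$\mathbb E\langle1-X_i\rangle\le\mathbb E\langle Z_iF_i\rangle\le2\lambda. \tag{D2}$$

*The susceptibility is large.* Let $u=e_0+e_r$ and $c=\bar\chi u$. Then $c\ge u\ge0$ entrywise, and $\|c\|_2^2\le32/\kappa^4$. The vector $\varphi=\frac i2Y(c)\psi$ is orthogonal to $\psi$. Completing the square, and then evaluating the commutators, gives
$$\begin{aligned}u^{\mathsf T}\chi u&\ge4\operatorname{Re}\langle\psi|Z(u)|\varphi\rangle-2\langle\varphi|H_\phi-E|\varphi\rangle\\&=2\sum_iu_ic_i\langle X_i\rangle-\sum_ic_i^2\langle X_i+Z_iF_i\rangle+\sum_{i,j}\mathsf J_{ij}c_ic_j\langle X_iX_j\rangle .\end{aligned}$$
Using Eq. (D2) and $X_iX_j\succeq X_i+X_j-1$, we obtain
$$\mathbb E\,u^{\mathsf T}\chi u\ge2u\cdot c-c^{\mathsf T}(1-\mathsf J)c-10\lambda\|c\|_2^2\ge u^{\mathsf T}\bar\chi u-320\lambda/\kappa^4 .$$
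The matrix $\bar\chi-\chi$ is symmetric with nonnegative entries, so
$$\mathbb E\,e_0^{\mathsf T}(\bar\chi-\chi)e_r\le160\lambda/\kappa^4\le\vartheta/3. \tag{D3}$$

*The signs must be learned.* By symmetry, $f_w=n_0^{-1/2}\langle Z(e_0)\rangle$, and there is a single number $a$ with $\mathbb E[x_jf_w]=aw_j$ for all leaf qubits $j$. Integration by parts gives $\mathbb E[x_jf_w]=\mathbb E[\frac12(1-x_j^2)\,\partial_jf_w]$. The weight $\frac12(1-x_j^2)$ has mean $1/3$ and is at most $1/2$. Summing over $j$ and using Eq. (D3),
$$n_ra\ge\lambda\sqrt{n_r/n_0}\,\Big(\frac\vartheta3-\frac\vartheta6\Big).$$
For an absolute constant $c_0>0$, it follows that
$$n_ra^2\ge c_0\kappa^{23}e^{-6\kappa r}\ge c_0\kappa^{23}\sqrt\epsilon\ge4\epsilon,$$
where the last step uses $\sqrt\epsilon\le\gamma^{25}$ and the smallness of $\gamma$.

The functions $\sqrt3\,x_j$ are orthonormal. If $h$ has prediction error at most $\epsilon$, Bessel's inequality shows that $\operatorname{sign}\mathbb E[x_jh]\ne w_j$ for at most $\epsilon/(3a^2)\le n_r/12$ indices. A single hypothesis is therefore accurate for at most $2^{n_r/2}$ sign vectors.

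Round each label to the nearest multiple of $\epsilon$. For fixed inputs and fixed randomness of the learner, at most $(3/\epsilon)^N$ hypotheses can then be returned. For uniformly random $w$, the success probability is at most $(3/\epsilon)^N2^{-n_r/2}$. Success probability $1/2$ thus requires
$$N\ge\frac{n_r/2-1}{\log_2(3/\epsilon)}=(1/\epsilon)^{\Omega(1/\gamma)} .$$
This proves part 2 of Theorem 2. ∎

The same family shows that the exponent in Theorem 3 is optimal. Each leaf parameter has $\mathbb E|\partial_jf_w|^2\ge4a^2\ge16\epsilon/n_r$. For $\eta^2=\epsilon$, any valid set $I_P$ must therefore contain at least $n_r/2=(\gamma\eta)^{-\Omega(1/\gamma)}$ terms.
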